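# Understanding Transferability Error through a Random Split of the Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Zhang, Tang and Liu (2025) bound the transferability error of a model ensemble attack by an empirical Rademacher complexity plus a term that measures dependence among the surrogate models. Their proof, like the textbook proof for independent samples, rests on ghost-sample symmetrization and McDiarmid's inequality. We give a short, self-contained proof that uses neither. We read the Rademacher signs as a random split of the ensemble, apply Hoeffding's lemma to the held-out models, and average over the splits. Markov's and Hölder's inequalities then finish the proof. The hypotheses are unchanged and the bound is stronger: the constant 18 becomes 4, and a factor inside the logarithm disappears.

## 1. Introduction

An adversarial example built against one neural network often fools others (Szegedy et al., 2013). Building it against several surrogate models at once strengthens this effect (Liu et al., 2017; Dong et al., 2018). Yao et al. (2025) explain this by treating the surrogates as a sample and the adversarial example as a hypothesis fitted to it. Their main result, Theorem 4.3, states that with probability at least $1-\delta$,

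$$
TE(z,\epsilon)\le 4\mathcal R_N(\mathcal Z)+\sqrt{\frac{18\gamma\beta^2}{N}\ln\frac{2^{2+1/\gamma}H_\alpha^{1/\alpha}(P\|Q)}{\delta}} . \tag{1}
$$

Here $\beta$ bounds the loss, $P$ is the joint law of the $N$ surrogates, $Q$ is the product of its marginals, $\alpha>1$ and $\gamma=\alpha/(\alpha-1)$. Section 3 defines the other quantities.

The classical route to such a bound passes through expectations. Symmetrization compares the expected worst-case deviation with the expected complexity. A concentration theorem for nonlinear functions then returns to the observed values. This raises a question: *can the observed error be compared with the observed complexity directly?*

We show that it can. The complexity is on the right of (1), so we only need to bound it from below, and ***a single candidate suffices to bound a supremum from below***. For a single candidate, the Rademacher sum has independent terms under $Q$. Integrating out only the terms with a minus sign produces the population risk, while the terms with a plus sign supply the empirical risk. The proof therefore needs ***no ghost sample, martingale, bounded-difference estimate or union bound***.

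## 2. Related Work

### 2.1. Theory of Model Ensemble Attack

The framework and the bound (1) are due to Yao et al. (2025). They handle dependence through Theorem 1 of Esposito & Mondelli (2024), which combines McDiarmid's inequality with a change of measure by Hölder's inequality. Esposito et al. (2021) use that change of measure for generalization bounds. Our last step is the same one-line use of Hölder's inequality. What we replace is the argument before it.

### 2.2. Proof Techniques for Rademacher Bounds

**Symmetrization and concentration.** Data-dependent Rademacher bounds go back to Koltchinskii (2001), Bartlett et al. (2002) and Bartlett & Mendelson (2002). The standard proof combines symmetrization with the inequality of McDiarmid (1989); see Shalev-Shwartz & Ben-David (2014, Chapter 26) and the formalization by Sonoda et al. (2025). Related arguments also rely on concentration of nonlinear functions. Panchenko (2003) uses a ghost sample and Talagrand's convex distance inequality, Sachs et al. (2023) use McDiarmid's inequality in the signs, and Maillard & Saumard (2026) use self-bounding functions and exchangeable pairs.

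**Sample splitting.** Several ideas in our proof have precedents. Bartlett et al. (2002) measure complexity by the discrepancy between two halves of a sample. Controlling an average of independent sums by convexity goes back to Hoeffding (1963, Section 5), and Blum et al. (1999) treat averages of hold-out estimates in this way. Wasserman et al. (2020) average ratios of mean at most one over data splits and then apply Markov's inequality. We are not aware of an earlier proof of the empirical Rademacher bound along these lines.

## 3. Key Definitions: Transferability Error, Ensemble Complexity, and Dependence

This section recalls the setting of Yao et al. (2025).

### 3.1. Model Ensemble Attack and Transferability Error

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be the space of examples, and let $f(t;\cdot)$ be the classifier with parameter $t\in\Theta$. For $u=(x,y)\in\mathcal Z$, write

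$$\ell_u(t)=\ell(f(t;x),y)\in[0,\beta],\qquad \beta>0 .$$

The surrogate parameters $\theta=(\theta_1,\dots,\theta_N)$ have joint law $P=\mathcal P_{\Theta^N}$ with marginals $\mu_1,\dots,\mu_N$. Put $Q=\mu_1\otimes\dots\otimes\mu_N$ and $\mu_i h=\int h\,d\mu_i$. The empirical and population risks are

$$
L_E(u)=\frac1N\sum_{i=1}^N\ell_u(\theta_i),\qquad L_P(u)=\frac1N\sum_{i=1}^N\mu_i\ell_u .
$$

When each surrogate has law $\mathcal P_\Theta$, this reads $L_P(u)=\mathbb E_{t\sim\mathcal P_\Theta}\,\ell_u(t)$. Our proof does not need the marginals to be equal.

**Definition 3.1** (Transferability Error). Given a clean example $(\hat x,y)$ and a radius $\epsilon$, let $z$ maximize $L_E$ and let $z^*$ maximize $L_P$ over $\{(x,y)\in\mathcal Z:\|x-\hat x\|_2\le\epsilon\}$. Then

$$TE(z,\epsilon)=L_P(z^*)-L_P(z).$$

### 3.2. Ensemble Complexity and Dependence

**Definition 3.2** (Empirical Model Ensemble Rademacher Complexity). With $\sigma$ uniform on $\{-1,+1\}^N$,

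$$
\mathcal R_N(\mathcal Z)=\mathbb E_\sigma\sup_{u\in\mathcal Z}\frac1N\sum_{i=1}^N\sigma_i\ell_u(\theta_i).
$$

This is a function of $\theta$. As usual, the losses and the suprema in this definition are taken to be measurable.

**Definition 3.3** (Hellinger Integral). For $P\ll Q$ and $\alpha>1$,

$$H_\alpha(P\|Q)=\mathbb E_Q\big[(dP/dQ)^\alpha\big]\in[1,\infty].$$

## 4. Bounding Transferability Error by Splitting the Ensemble

### 4.1. Hold-out Bound of Transferability Error

Transferability error compares two examples, so we work with the loss differences

$$\mathcal G=\{\ell_u-\ell_v: u,v\in\mathcal Z\}.$$

A sign vector $\sigma$ *holds out* the models indexed by $J=J(\sigma)=\{i:\sigma_i=-1\}$. Let $\mathbb E_J$ denote integration of $(\theta_i)_{i\in J}$ against $\bigotimes_{i\in J}\mu_i$, with the other coordinates fixed. For $\lambda>0$, define

$$
S_\sigma(\theta)=\sup_{h\in\mathcal G}\frac2N\sum_{i=1}^N\sigma_ih(\theta_i),
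\qquad
D_\lambda(\theta)=\mathbb E_\sigma\left[\frac{e^{-\lambda S_\sigma}}{\mathbb E_J\,e^{-\lambda S_\sigma}}\right]. \tag{2}
$$

The ratio in (2) is large when the held-out models make the Rademacher supremum unusually small. The next lemma shows that this is the only way for the complexity to understate the error by much. Its proof is in Appendix A.2.

**Lemma 4.1** (Hold-out Bound). *For every $\lambda>0$ we have $\mathbb E_QD_\lambda=1$. Moreover, for every $\theta\in\Theta^N$, every clean example and every radius,*

$$
TE(z,\epsilon)\le4\mathcal R_N(\mathcal Z)+\frac{\lambda\beta^2}{N}+\frac{\ln D_\lambda(\theta)}{\lambda}. \tag{3}
$$

### 4.2. Upper Bound of Transferability Error

Inequality (3) is deterministic, so it holds whatever the dependence among the surrogates. It remains to note that a positive variable of mean one is rarely large. The details are in Appendix A.3.

**Theorem 4.2** (Upper Bound of Transferability Error). *Suppose that the loss takes values in $[0,\beta]$ and that $P\ll Q$. Let $\alpha>1$, $\gamma=\alpha/(\alpha-1)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\theta\sim P$, simultaneously for all clean examples and radii,*

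$$
TE(z,\epsilon)\le4\mathcal R_N(\mathcal Z)+\sqrt{\frac{4\gamma\beta^2}{N}\ln\frac{H_\alpha^{1/\alpha}(P\|Q)}{\delta}} . \tag{4}
$$

*In particular, (1) holds with probability at least $1-\delta$.*

*Remark 1.* The space $\Theta$ may be any measurable space. Taking it to be a space of classifiers gives the extension in Appendix C.5 of Yao et al. (2025).

*Remark 2.* The attack enters only through $L_E(z)\ge L_E(z^*)$. If it maximizes $L_E$ only to within $\xi$, then (3) and (4) hold with $\xi$ added on the right.

*Remark 3.* For one clean example and radius fixed in advance, $z^*$ can be chosen independently of $\theta$. The same proof then applies to $\mathcal G=\{\ell_u-\ell_{z^*}:u\in\mathcal Z\}$. The term $\sum_i\sigma_i\ell_{z^*}(\theta_i)$ averages to zero over $\sigma$, so $\mathbb E_\sigma S_\sigma=2\mathcal R_N(\mathcal Z)$. The first term of (4) improves accordingly to $2\mathcal R_N(\mathcal Z)$.

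**From concentration of suprema to a single sum.** The only concentration estimate in the proof concerns one fixed $h$. The resulting inequality holds for every $h$ and every $\theta$, with no exceptional set. We may therefore substitute the data-dependent choice $h=\ell_z-\ell_{z^*}$ afterwards, at no cost. Appendix B compares this with the earlier proofs.

## 5. Conclusion

The transferability bound for dependent ensembles follows from a hold-out estimate averaged over all splits of the ensemble. This argument removes both symmetrization and McDiarmid's inequality from the proof, and it tightens the bound.

## Impact Statement

This work simplifies the proof of an existing guarantee. It introduces no new attack.

## Appendix A. Main Proof

### A.1. Preliminary

We include the usual proof of Hoeffding's lemma, so that no concentration result is taken on trust.

**Lemma A.1** (Hoeffding, 1963). *If $|X|\le\beta$ and $r\ge0$, then $\ln\mathbb Ee^{rX}\le r\,\mathbb EX+r^2\beta^2/2$.*

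*Proof.* Let $\psi(r)=\ln\mathbb Ee^{rX}$, so that $\psi(0)=0$ and $\psi'(0)=\mathbb EX$. The second derivative $\psi''(r)$ is the variance of $X$ under the law reweighted by $e^{rX-\psi(r)}$, so it is at most $\beta^2$. Taylor's formula gives the claim. ∎

### A.2. Proof of Lemma 4.1

*Proof.* For each $\sigma$, the denominator in (2) does not depend on $(\theta_i)_{i\in J}$. Applying $\mathbb E_J$ to the ratio therefore gives $1$. Since $Q$ is a product measure, $\mathbb E_QD_\lambda=1$.

The supremum over $h=\ell_u-\ell_v$ separates into one over $u$ and one over $v$. Since $-\sigma$ has the same law as $\sigma$,

$$
\mathbb E_\sigma S_\sigma=4\mathcal R_N(\mathcal Z). \tag{5}
$$

Fix any $h\in\mathcal G$, and note that $|h|\le\beta$. Everywhere on $\Theta^N$,

$$
-S_\sigma\le-\frac2N\sum_{i\notin J}h(\theta_i)+\frac2N\sum_{i\in J}h(\theta_i).
$$

Under $\mathbb E_J$, the first sum is constant and the second has independent terms. Lemma A.1 with $r=2\lambda/N$ gives

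$$
\ln\mathbb E_J\,e^{-\lambda S_\sigma}\le-\frac{2\lambda}N\sum_{i\notin J}h(\theta_i)+\sum_{i\in J}\left(\frac{2\lambda}{N}\,\mu_ih+\frac{2\lambda^2\beta^2}{N^2}\right). \tag{6}
$$

Each index lies in $J$ with probability $1/2$. By Jensen's inequality, followed by (5) and the average of (6) over $\sigma$,

$$
\begin{aligned}
\ln D_\lambda(\theta)&\ge-\lambda\,\mathbb E_\sigma S_\sigma-\mathbb E_\sigma\ln\mathbb E_J\,e^{-\lambda S_\sigma}\\
&\ge-4\lambda\mathcal R_N(\mathcal Z)+\frac\lambda N\sum_{i=1}^N\big(h(\theta_i)-\mu_ih\big)-\frac{\lambda^2\beta^2}{N}.
\end{aligned} \tag{7}
$$

Inequality (7) holds for every pair $(\theta,h)$. Given $\theta$, a clean example and a radius, take $h=\ell_z-\ell_{z^*}$. Then

$$
\frac1N\sum_{i=1}^N\big(h(\theta_i)-\mu_ih\big)=\underbrace{L_E(z)-L_E(z^*)}_{\ge0}+\underbrace{L_P(z^*)-L_P(z)}_{=\,TE(z,\epsilon)} .
$$

Substituting this into (7) and dividing by $\lambda$ gives (3). ∎

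### A.3. Proof of Theorem 4.2

*Proof.* Write $H=H_\alpha(P\|Q)$. If $H=\infty$, there is nothing to prove. Otherwise set

$$\kappa=\gamma\ln\frac{H^{1/\alpha}}{\delta}>0,\qquad \lambda=\frac{\sqrt{N\kappa}}{\beta},\qquad A=\{D_\lambda>e^\kappa\}.$$

Markov's inequality gives $Q(A)\le e^{-\kappa}$. By Hölder's inequality,

$$
P(A)=\mathbb E_Q\left[\frac{dP}{dQ}\mathbf 1_A\right]\le H^{1/\alpha}Q(A)^{1/\gamma}\le H^{1/\alpha}e^{-\kappa/\gamma}=\delta .
$$

Outside $A$, inequality (3) gives, for all clean examples and radii,

$$
TE(z,\epsilon)\le4\mathcal R_N(\mathcal Z)+\frac{\lambda\beta^2}N+\frac\kappa\lambda=4\mathcal R_N(\mathcal Z)+\sqrt{\frac{4\beta^2\kappa}{N}} .
$$

This is (4). It implies (1) because $4\le18$ and $2^{2+1/\gamma}\ge1$. ∎

## Appendix B. Further Discussion

### B.1. Comparison with the Original Proof

Yao et al. (2025, Appendix C.4) start from $TE\le\Phi$, where

$$\Phi=\sup_u\big(L_E(u)-L_P(u)\big)+\sup_u\big(L_P(u)-L_E(u)\big).$$

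They check bounded differences for both suprema and for $\mathcal R_N(\mathcal Z)$, symmetrize twice, invoke the Esposito–Mondelli theorem four times, and take a union bound. That theorem is centered at the mean under $Q$, and coordinatewise symmetrization uses independence. The expectations in their argument must therefore be read under $Q$ rather than $P$. This issue does not arise in our proof, because (3) holds pointwise.

### B.2. Comparison with the Shortest Classical Route

The shortest proof we know how to assemble from standard results treats $\Phi-4\mathcal R_N(\mathcal Z)$ as a single function. Symmetrization shows that its mean under $Q$ is at most zero. Changing one surrogate moves it by at most $6\beta/N$, so McDiarmid's inequality bounds its tail. Hölder's inequality then transfers the bound to $P$.

| Ingredient | Yao et al. | Shortest classical route | This paper |
|---|---|---|---|
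| Ghost-sample symmetrization | twice | once | none |
| Bounded-difference estimates | needed | needed | none |
| McDiarmid's inequality | four times | once | none |
| Union bound | four events | none | none |
| Hoeffding's lemma | inside McDiarmid | inside McDiarmid | on one independent sum |
| Hölder change of measure | four times | once | once |

The classical route is brief only because it quotes two theorems. Written out, it must introduce a ghost sample and justify the coordinate swaps. It must also build the Doob martingale of a supremum, bound the conditional range of each increment, and iterate Hoeffding's lemma along the filtration.

Appendix A omits all of these steps and brings in no other theorem to replace them. It uses only Fubini's theorem, Hoeffding's lemma, and the inequalities of Jensen, Markov and Hölder, each of which the classical route also needs.
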